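# Non-convex Online Meta-Learning on Future Tasks: Optimal Local Regret and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online meta-learning aims to prepare a learner for tasks that have not yet arrived. For non-convex losses, the local regret used to analyze it tests the meta-learner on the last $m$ tasks. We determine how far such a guarantee extends to the next $m$ tasks. For any single window length, the regret on future tasks can be linear in the horizon $T$. Nevertheless, we give a one-pass stochastic gradient method whose regrets on future tasks, summed over all dyadic window lengths, are $O(T)$ on every task sequence and in every dimension. For a random window length this gives the optimal rate $\Theta(T/\log T)$. The same bound holds on past tasks, and we prove that it is a threshold: a learner that improves it there by a sufficiently large constant factor suffers linear regret on future tasks.

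## 1. Introduction

A model that must solve a task from a few examples has to draw on what earlier tasks taught it. Meta-learning methods such as MAML [1] store this experience in an initialization, which is then adapted to each new task. Finn et al. [2] formulated the version in which tasks arrive one at a time, and analyzed it for strongly convex losses.

Zhuang, Wang, Yu and Lu [3] removed convexity by adopting the local regret of Hazan, Singh and Zhang [4]. In each round, this measure charges the squared gradient norm of the average of the last $m$ losses. They bound it by $O(\log^2T)$ when $m=\Theta(T)$. With unrestricted computation the optimal rate is $\Theta(T/m^2)$ [4], and there are versions for forecasting, composite losses, limited feedback and bilevel problems [5, 6, 7, 8]. All these windows look backward, so the learner has already seen every task in the window but one. Hallak [9] showed that sublinear local regret can coexist with linear dynamic regret, and obtained guarantees on the incoming loss by limiting how much the losses vary.

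Selective prediction offers guarantees about the future without such a limit. Drucker [10] showed that the mean of an arbitrary bounded sequence over a suitably randomized future window can be predicted with squared error $O(1/\log T)$. Qiao and Valiant [11] proved this optimal. They also showed how to pick a model from a finite class $\mathcal L$ with excess risk $O((\log\log|\mathcal L|+\log\log T)/\log T)$ on a future window, and that the dependence on $|\mathcal L|$ is necessary when the window is chosen in advance [12]. Applied to a net of a $d$-dimensional ball, their method takes exponential time, and its bound no longer vanishes once $d$ is a power of $T$.

In this paper, we show that stationarity on future tasks is attainable with no dependence on $d$, and we determine what it costs on past tasks. Section 2 recalls the framework. Section 3 defines the forward local regret and adapts a lower bound from selective prediction. Section 4 contains the two main results: an algorithm matching that lower bound (Theorem 2), and a threshold at $T/\log T$ below which small backward regret forces linear forward regret (Theorem 3). Section 5 applies the threshold to the algorithm of [3], and Section 6 concludes. To our knowledge, Theorem 2 is the first dimension-free stationarity guarantee on unseen tasks for arbitrary sequences of smooth non-convex losses.

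**Notation.** Vectors are bold, norms are Euclidean, $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. We assume $T\ge4$ and put $J=\lfloor\log_2T\rfloor+1$. For $0\le j<J$, *scale $j$* is the set of window lengths $\mathcal M_j=\{m\in[T]:2^j\le m<2^{j+1}\}$. A *level-$j$ block* is a set of rounds $\{(b-1)2^j+1,\dots,b2^j\}$ with $b\in\mathbb Z$.

## 2. Background

In round $t$ of online meta-learning [2, 3], the learner holds an initialization $\boldsymbol w_t\in\mathbb R^d$. A task arrives with training loss $\hat f_t$ and test loss $f_t$. After one adaptation step of size $\alpha$, the learner suffers $\ell_t(\boldsymbol w_t)$, where
$$\ell_t(\boldsymbol w)=f_t\big(\boldsymbol w-\alpha\nabla\hat f_t(\boldsymbol w)\big).$$

Zhuang et al. assume that the task losses are $M$-bounded, $L_0$-Lipschitz and $\beta_0$-smooth, with $H$-Lipschitz Hessians. Their Lemma 1 shows that $\ell_t$ is then $M$-bounded, $L$-Lipschitz and $\beta$-smooth, where $L=(1+\alpha\beta_0)L_0$ and $\beta=\alpha L_0H+(1+\alpha\beta_0)^2\beta_0$.

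Set $\ell_t=0$ for $t\notin[T]$. The local regret, which we call *backward*, is
$$\mathcal R^-_m=\sum_{t=1}^T\|\nabla F^-_{t,m}(\boldsymbol w_t)\|^2,\qquad F^-_{t,m}=\frac1m\sum_{r=0}^{m-1}\ell_{t-r}.$$
The algorithm of [3] is AdaGrad-Norm [13] applied to these averages. With exact gradients it reads
$$b_{t+1}^2=b_t^2+\|\nabla F^-_{t,m}(\boldsymbol w_t)\|^2,\qquad \boldsymbol w_{t+1}=\boldsymbol w_t-\frac{\eta}{b_{t+1}}\nabla F^-_{t,m}(\boldsymbol w_t).\tag{1}$$
For this deterministic iteration and any $\eta,b_1>0$, Theorem 1 of [3], with zero noise and $\delta=1/2$, gives
$$\mathcal R^-_m\le192C^2+16b_1C,\qquad C=\frac{4MT}{\eta m}+\frac{\eta\beta}2\ln\Big(1+\frac{2L^2T}{b_1^2}\Big).\tag{2}$$

## 3. Problem Formulation

In this section, we turn the window toward the future, show that no fixed window length admits sublinear regret, and then let the length be random. We work directly with the meta-losses.

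**Assumption 1.** The sequence $\ell_1,\dots,\ell_T:\mathbb R^d\to\mathbb R$ is fixed before the first round. Each $\ell_t$ is $\beta$-smooth and satisfies $\ell_t(\boldsymbol 0)-\inf\ell_t\le\Delta$.

The assumptions of [3] on $\mathbb R^d$ imply these bounds with $\Delta=2M$. Conversely, each hard sequence below is a sequence of meta-losses for every $\alpha$: take $\hat f_t=0$ and $f_t=\ell_t$.

A *learner* outputs a point $\boldsymbol w_t^m$ for each round $t$ and window length $m\in[T]$, using only $\ell_1,\dots,\ell_{t-1}$ and its own randomness. In our lower bounds it knows these functions completely and has unlimited computation. Its *forward local regret* is
$$\mathcal R^+_m=\sum_{t=1}^T\|\nabla F^+_{t,m}(\boldsymbol w^m_t)\|^2,\qquad F^+_{t,m}=\frac1m\sum_{r=0}^{m-1}\ell_{t+r}.$$
This measures how far the initialization would be from stationarity if it were frozen and used on the next $m$ tasks. We evaluate $\mathcal R_m^-$ at the same points. Smoothness gives
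$$\|\nabla\ell_t(\boldsymbol w)\|^2\le2\beta\big(\ell_t(\boldsymbol w)-\inf\ell_t\big),\tag{3}$$
so a learner that stays at $\boldsymbol 0$ has both regrets at most $2\beta\Delta T$.

The environment can distribute a regret of this order among the scales in any proportions. The proof adapts the independent-block constructions of [11, 12].

**Theorem 1.** *For every probability vector $(\lambda_0,\dots,\lambda_{J-1})$, there is a random sequence of $(\Delta/2)$-bounded losses satisfying Assumption 1 on which every learner has*
$$\mathbb E\,\mathcal R_m^+\ge\frac{\lambda_j\beta\Delta T}{512}\qquad\text{for all } j \text{ and all } m\in\mathcal M_j.$$

*Proof.* Use one coordinate for each $j$ with $\lambda_j>0$, and set
$$\ell_t(\boldsymbol w)=\frac\Delta2\sum_j\lambda_j\cos(\omega_jw_j-\theta_{j,t}),\qquad\omega_j^2=\frac{2\beta}{\lambda_j\Delta}.$$
The phase $\theta_{j,t}$ is constant on blocks of length $B_j=\max\{1,2^{j-2}\}$. The phases of different coordinates and blocks are independent and uniform on $[0,2\pi)$. The Hessian is diagonal with entries in $[-\beta,\beta]$, and $|\ell_t|\le\Delta/2$.

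Let $m\in\mathcal M_j$. For the at least $T/2$ rounds $t\le T-2B_j+2$, the forward window contains a whole block of length $B_j$ within $[T]$. The phase of this block is independent of $\boldsymbol w_t^m$ and the other phases. Conditionally on those, the $j$th coordinate of $\nabla F^+_{t,m}(\boldsymbol w^m_t)$ has variance
$$\Big(\frac{B_j}m\Big)^2\frac{\lambda_j\beta\Delta}4\ge\frac{\lambda_j\beta\Delta}{256}.$$
Summing over these rounds proves the claim. ∎

Taking $\lambda_j=1$ shows that any window length known to the environment can be made to incur linear regret. We therefore draw $m$ from a distribution $\pi$ on $[T]$. The environment knows $\pi$ but not the draw. We write
$$\mathcal R_\pi^\pm=\sum_m\pi(m)\,\mathbb E\,\mathcal R^\pm_m,\qquad Q(\pi)=\max_j\pi(\mathcal M_j).$$

## 4. Algorithm & Theoretical Guarantees

### 4.1 Dyadic Gradient Descent

Our algorithm needs only noisy gradients of the current task.

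**Assumption 2.** After playing in round $t$, the learner may query an oracle $\boldsymbol g_t$. Conditionally on everything before the call, $\boldsymbol g_t(\boldsymbol w)$ has mean $\nabla\ell_t(\boldsymbol w)$ and mean squared error at most $\sigma^2$. We set $\boldsymbol g_t=\boldsymbol 0$ for $t>T$.

Let $n=\lceil\log_2T\rceil$ and $N=2^n<2T$.

> **Algorithm 1: Dyadic Gradient Descent**
>
> **Input:** a step size $\eta>0$. Set $\boldsymbol v_j=\boldsymbol G_j=\boldsymbol 0$ for $0\le j\le n$.
>
> **For** $t=1,\dots,T$:
> 1. Play $\boldsymbol w_t^m=\boldsymbol v_j$ for each scale $j$ and each $m\in\mathcal M_j$.
> 2. For $0\le j\le n$, set $\boldsymbol G_j\leftarrow\boldsymbol G_j+2^{-j}\boldsymbol g_t(\boldsymbol v_j)$.
> 3. Let $2^i$ be the largest power of two dividing $t$, and let $\boldsymbol v=\boldsymbol v_i-\eta\boldsymbol G_i$.
> 4. For $0\le j\le i$, set $\boldsymbol v_j\leftarrow\boldsymbol v$ and $\boldsymbol G_j\leftarrow\boldsymbol 0$.

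The algorithm stores $O(\log T)$ vectors, makes $O(\log T)$ queries per round, and never returns to an old task. Its arrangement of learners that update at geometrically spaced rates resembles the swap-regret algorithms of [14, 15].

For the analysis, continue the algorithm to round $N$ and let $\mathcal D_j$ be the set of level-$j$ blocks in $[N]$. During a block $I\in\mathcal D_j$, the vector $\boldsymbol v_j$ has a constant value $\boldsymbol v_I$. Let $\boldsymbol G_I$ be the value accumulated in $\boldsymbol G_j$ over $I$, and let $F_I=|I|^{-1}\sum_{s\in I}\ell_s$. If $I'$ and $I''$ are the first and second halves of $I$, then
$$\boldsymbol v_{[N]}=\boldsymbol 0,\qquad\boldsymbol v_{I'}=\boldsymbol v_I,\qquad\boldsymbol v_{I''}=\boldsymbol v_I-\gamma_I\boldsymbol G_{I'},\tag{4}$$
with $\gamma_I=\eta$. Write $\mathbb E_I$ for expectation given the history before $I$. Noise terms from different rounds are uncorrelated, so for $I\in\mathcal D_j$,
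$$\mathbb E_I\boldsymbol G_I=\nabla F_I(\boldsymbol v_I),\qquad\mathbb E_I\|\boldsymbol G_I-\nabla F_I(\boldsymbol v_I)\|^2\le\sigma_j^2:=2^{-j}\sigma^2.\tag{5}$$

### 4.2 Regret Analysis

The next theorem shows that the total regret in Theorem 1 is, up to a constant, the most that an environment can force.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\eta\le1/(4\beta)$ satisfies, for either sign,*
$$\sum_{j=0}^{J-1}\ \max_{m\in\mathcal M_j}\mathbb E\,\mathcal R_m^\pm\le1800\Big(\frac\Delta\eta+\sigma^2\Big)T.$$

The proof uses two lemmas, which are proved in the Appendix. Both hold for the recursion (4) with any bounded positive step sizes $\gamma_I$ that are determined before $I$ begins. Define
$$\phi_I=F_I(\boldsymbol v_I),\qquad s_I=\|\nabla F_I(\boldsymbol v_I)\|^2,\qquad S_j=\frac{2^j}N\sum_{I\in\mathcal D_j}\mathbb E\,s_I,\qquad S=\sum_{j=0}^nS_j.$$
These expectations are finite because gradients grow at most linearly.

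**Lemma 1.** *For a block $I$ with halves $I',I''$ and step size $\gamma=\gamma_I$,*
$$s_I\le\mathbb E_I\Big[\frac1\gamma\Big(\phi_I-\frac{\phi_{I'}+\phi_{I''}}2\Big)+\frac14s_{I'}+\frac38s_{I''}+\frac{\beta\gamma+3\beta^2\gamma^2}4\|\boldsymbol G_{I'}\|^2\Big].$$

**Lemma 2.** *Suppose that all $\gamma_I\le\rho/(4\beta)$, where $\rho\ge1$. Let $e_i=(S_i+\sigma_i^2)^{1/2}$. For $m\in\mathcal M_j$ and either sign,*
$$\big(\mathbb E\,\mathcal R_m^\pm/N\big)^{1/2}\le\rho\sum_{i=0}^nc_{i-j}\,e_i,$$
*where $c_k=10\cdot2^k$ for $k<0$, $c_0=2$, and $c_k=2^{-k/2}$ for $k>0$.*

Lemma 1 combines two cases. If the gradients of the two halves agree, the step computed on the first half lowers the loss on the second. If they disagree, the mean squared gradient grows from the block to its halves. For a fixed sequence of numbers, this growth is the potential used in [10, 11, 16]. Here the evaluation point moves, so we control it together with the loss.

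*Proof of Theorem 2.* First, define the average excess loss at level $j$:
$$V_j=\frac{2^j}N\sum_{I\in\mathcal D_j}\mathbb E\,\phi_I-\frac1N\sum_{t=1}^N\inf\ell_t\ \ge0.$$
Assumption 1 gives $V_n\le\Delta$, and (3) gives $S_0\le2\beta V_0\le V_0/\eta$.

Second, apply Lemma 1 to $I\in\mathcal D_{j+1}$. Since $\beta\eta\le1/4$, the coefficient of $\|\boldsymbol G_{I'}\|^2$ is at most $1/8$. By (5), $\mathbb E_I\|\boldsymbol G_{I'}\|^2\le s_{I'}+\sigma_j^2$. Averaging over $I$ gives
$$S_{j+1}\le\frac{V_{j+1}-V_j}\eta+\frac34S_j+\frac{\sigma_j^2}8.$$

Third, sum over $0\le j<n$ and use $\sum_j\sigma_j^2\le2\sigma^2$:
$$S-S_0\le\frac{\Delta-V_0}\eta+\frac34S+\frac{\sigma^2}4.$$
Since $S_0\le V_0/\eta$, we obtain $S\le4\Delta/\eta+\sigma^2$. Hence $\sum_ie_i^2\le4\Delta/\eta+3\sigma^2$.

Finally, apply Lemma 2 with $\rho=1$. As $\sum_kc_k<15$, Young's convolution inequality yields
$$\sum_j\max_{m\in\mathcal M_j}\mathbb E\,\mathcal R^\pm_m\le225N\sum_ie_i^2\le450\,T\Big(\frac{4\Delta}\eta+3\sigma^2\Big).\qquad∎$$

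With exact gradients and $\eta=1/(4\beta)$, the forward regret therefore exceeds $\varepsilon\beta\Delta T$ on at most $7200/\varepsilon$ scales, whatever $T$ and $d$ are. We also obtain the minimax rate for every distribution of the window length.

**Corollary 1.** *For every $\pi$ and every $d\ge1$, with the supremum taken over sequences satisfying Assumption 1,*
$$\frac1{512}\,Q(\pi)\beta\Delta T\le\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T}\mathcal R^+_\pi\le7200\,Q(\pi)\beta\Delta T.$$
*The best rate over all $\pi$ is $\Theta(\beta\Delta T/\log T)$.*

*Proof.* We have $\mathcal R_\pi^+\le Q(\pi)\sum_j\max_{m\in\mathcal M_j}\mathbb E\,\mathcal R_m^+$, so Theorem 2 gives the upper bound. For the lower bound, apply Theorem 1 with $\lambda$ concentrated on the heaviest scale of $\pi$. The smallest possible value of $Q(\pi)$ is $1/J$. ∎

This lower bound uses a single cosine. It meets all four loss assumptions of [3] with constants independent of $T$.

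For $L$-Lipschitz losses, one query per round suffices. In Step 2, select at most one level, choosing $j$ with probability $2^{-j/2}/4$, and divide its increment by that probability. Then (5) holds with $\sigma_j^2=4(L^2+\sigma^2)2^{-j/2}$. The proof uses the $\sigma_j^2$ only through their sum, so Theorem 2 holds with $7(L^2+\sigma^2)$ in place of $\sigma^2$.

The robustness to hyperparameters shown in [3] can also be kept. The following variant needs no knowledge of $\beta$, and is analyzed in the Appendix.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $|\ell_t|\le M$. For any $\eta,b_1>0$, run (4) with $\gamma_I=\eta/b_I$, where $b_{[N]}=b_1$, $b_{I'}=b_I$ and $b_{I''}^2=b_I^2+\|\boldsymbol G_{I'}\|^2$. Then the sum in Theorem 2 is at most $C'T$, where $C'$ depends only on $M,\beta,\sigma,\eta,b_1$.*

### 4.3 A Threshold for the Backward Regret

For long windows, the backward bound of Theorem 2 is much weaker than (2). We now show that it cannot be improved without losing the forward guarantee entirely.

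**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every probability vector $(\lambda_0,\dots,\lambda_{J-1})$, there is a random sequence of infinitely differentiable, $\sqrt{\beta\Delta}$-Lipschitz losses satisfying Assumption 1, in dimension $O(T^2\log^2T)$, on which every learner has*
$$\lambda_j\,\mathbb E\,\mathcal R^+_m+\mathbb E\,\mathcal R^-_m\ge c\,\lambda_j\beta\Delta T\qquad\text{for all } j\text{ and all }m\in\mathcal M_j.$$
*In particular, a single random sequence forces $\mathbb E\,\mathcal R^+_m+J\,\mathbb E\,\mathcal R^-_m\ge c\beta\Delta T$ for all $m\in[T]$.*

**Corollary 2.** *Let $\pi$ put mass $1/k$ on each of $k$ scales. Consider $\sqrt{\beta\Delta}$-Lipschitz sequences satisfying Assumption 1, in arbitrary dimension.*

*(a) With exact gradients and $\eta=1/(4\beta)$, Algorithm 1 has $\mathcal R_\pi^-,\mathcal R_\pi^+\le7200\beta\Delta T/k$ on every such sequence.*

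*(b) A learner with $\mathcal R_\pi^-\le c\beta\Delta T/(2k)$ on every such sequence has $\mathcal R^+_\pi\ge c\beta\Delta T/2$ on one of them.*

Part (a) follows from Theorem 2. For part (b), take $\lambda_j=\pi(\mathcal M_j)$ in Theorem 3 and average over $m\sim\pi$.

For example, take the $k=\Theta(\log T)$ scales with $2^j\ge\sqrt T$. Playing a nearly stationary point of the sum of the previous $m-1$ losses gives backward regret $O(\beta\Delta T/m^2)=O(\beta\Delta)$. Yet every backward guarantee from this constant up to $c\beta\Delta T/(2k)$ forces linear forward regret. Allowing a constant factor more permits the optimal forward rate.

**The hard tasks.** Each loss is a convex bowl from which curvature has been removed along a sparse random set of directions. Once a block of tasks has passed, the environment picks a direction that was flattened in every task of that block, and tilts the next block slightly along it. A past window containing both blocks then has no nearly stationary point in the unit ball. Future tasks flatten fresh directions, so their average has a large gradient at any point that the learner picks outside the ball. The tilts are small enough to be applied at all scales at once.

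Directions that are exceptional for a whole sample appear in generalization lower bounds [17, 18]. In [19], gradient descent is steered toward such directions. We obtain ours from the polynomial designs of [20, 21].

Put
$$\mu_j=\frac{\lambda_j+1/J}2,\qquad\tau=\frac1{128\sqrt{2J}}\le\frac{\sqrt{\mu_j}}{128},$$
and fix a prime $p\in[2^{27}JT,\,2^{28}JT]$. For each polynomial $P$ of degree at most $T$ over $\mathbb F_p$, let $\boldsymbol u_P\in\mathbb R^{p^2}$ be $p^{-1/2}$ times the indicator vector of the graph of $P$. Distinct polynomials agree at no more than $T$ points, so
$$\|\boldsymbol u_P\|=1,\qquad0\le\langle\boldsymbol u_P,\boldsymbol u_{P'}\rangle\le T/p\quad(P\ne P').\tag{6}$$

Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Define $h$ and $\psi$ by
$$h''(x)=\chi(x),\qquad\psi''(x)=1-\chi(x/\tau),$$
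with both functions and their first derivatives vanishing at $0$. Then $h(x)=x^2/2$ on $[0,1]$, and $1\le h'\le2$ on $[1,\infty)$. Also, $\psi$ vanishes on $(-\infty,\tau]$, and
$$(x-2\tau)_+\le\psi'(x)\le x_+.\tag{7}$$

Draw $\zeta_1,\dots,\zeta_T$ independently and uniformly from $\mathbb F_p$. For $2\le j<J$ and $t\in[T]$, let $P_{j,t}$ be the polynomial of least degree satisfying two conditions:

- $P_{j,t}(0)=j$;
- $P_{j,t}(s)=\zeta_s$ for all $s\ge1$ in the level-$(j-2)$ block just before the one containing $t$.

It exists by interpolation, has degree at most $T$, and is the same for all $t$ in a level-$(j-2)$ block. The tilt, the flattening term and the loss are
$$\boldsymbol k_t=\frac14\sum_{j=2}^{J-1}\sqrt{\mu_j}\,\boldsymbol u_{P_{j,t}},\qquad\Gamma_t(\boldsymbol w)=8\chi(\|\boldsymbol w\|)\sum_{P:\,P(t)=\zeta_t}\psi(\langle\boldsymbol u_P,\boldsymbol w\rangle),$$
$$\ell_t(\boldsymbol w)=h(\|\boldsymbol w\|)-\langle\boldsymbol k_t,\boldsymbol w\rangle-\Gamma_t(\boldsymbol w).\tag{8}$$
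The following properties are verified in the Appendix.

**Lemma 3.** *The construction satisfies:*

*(a) $\|\boldsymbol k_t\|\le1/2$.*

*(b) For an absolute constant $C_0$, each $\ell_t$ is infinitely differentiable, $C_0$-Lipschitz and $C_0$-smooth, with $\ell_t(\boldsymbol 0)=0$ and $\inf\ell_t\ge-C_0$.*

*(c) For every fixed $\boldsymbol w$, $\mathbb E\|\nabla\Gamma_t(\boldsymbol w)\|^2\le2^{-13}$.*

*Proof of Theorem 3.* Fix $m\in\mathcal M_j$ with $j\ge2$, and a round $t$ with $T/2<t\le3T/4+1$. There are at least $T/4$ such rounds. Write $\boldsymbol w=\boldsymbol w_t^m$ and $B=2^{j-2}$, so that $4B\le m<8B$ and $t>2B$.

First, suppose that $\|\boldsymbol w\|\le1$. The part of the backward window within $[T]$ either has length $m\ge4B$ or equals $[t]$. In both cases it contains two consecutive level-$(j-2)$ blocks $I_1,I_2$. Let $P_*$ be the common value of $P_{j,s}$ for $s\in I_2$, and set $\boldsymbol u=\boldsymbol u_{P_*}$ and $x=\langle\boldsymbol u,\boldsymbol w\rangle$. For each $s\in[T]$,
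$$\langle\nabla\ell_s(\boldsymbol w),\boldsymbol u\rangle=x-\langle\boldsymbol k_s,\boldsymbol u\rangle-8\sum_{P:\,P(s)=\zeta_s}\psi'(\langle\boldsymbol u_P,\boldsymbol w\rangle)\langle\boldsymbol u_P,\boldsymbol u\rangle.$$
All subtracted terms are nonnegative by (6) and (7). For $s\in I_2$ we have $\langle\boldsymbol k_s,\boldsymbol u\rangle\ge\sqrt{\mu_j}/4$. For $s\in I_1$ we have $P_*(s)=\zeta_s$, so the sum includes the term $\psi'(x)$. Averaging over the window, and using $B/m>1/8$ and (7), gives
$$\langle\nabla F^-_{t,m}(\boldsymbol w),\boldsymbol u\rangle\le x_+-\psi'(x)-\frac{\sqrt{\mu_j}}{32}\le2\tau-\frac{\sqrt{\mu_j}}{32}\le-\frac{\sqrt{\mu_j}}{64}.$$
Hence $\|\nabla F^-_{t,m}(\boldsymbol w)\|^2\ge2^{-12}\mu_j$.

Second, let $U=\{t,\dots,t+m-1\}\cap[T]$, which has at least $m/4$ elements, and define
$$\boldsymbol z=\frac1m\sum_{s\in U}\nabla\Gamma_s(\boldsymbol w).$$
Suppose that $\|\boldsymbol w\|>1$. Then
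$$\nabla F^+_{t,m}(\boldsymbol w)+\boldsymbol z=\frac1m\sum_{s\in U}\Big(h'(\|\boldsymbol w\|)\frac{\boldsymbol w}{\|\boldsymbol w\|}-\boldsymbol k_s\Big).$$
By Lemma 3(a), each summand has component at least $1/2$ along $\boldsymbol w$. The right side thus has norm at least $1/8$, and so $\|\nabla F^+_{t,m}(\boldsymbol w)\|^2\ge2^{-7}-\|\boldsymbol z\|^2$.

Third, the two cases show that, wherever $\boldsymbol w$ lies,
$$\|\nabla F^+_{t,m}(\boldsymbol w)\|^2+\mu_j^{-1}\|\nabla F^-_{t,m}(\boldsymbol w)\|^2\ge2^{-12}-\|\boldsymbol z\|^2.$$
The point $\boldsymbol w$ depends only on $\zeta_1,\dots,\zeta_{t-1}$ and the learner's randomness, while $\Gamma_s$ depends only on $\zeta_s$. Lemma 3(c) and Jensen's inequality therefore give $\mathbb E\|\boldsymbol z\|^2\le2^{-13}$. Summing over $t$, we obtain
$$\mathbb E\,\mathcal R^+_m+\mu_j^{-1}\,\mathbb E\,\mathcal R_m^-\ge2^{-15}T.\tag{9}$$

Fourth, to cover $m\le3$, append a coordinate $y$ and add $\cos(y-\theta_t)$ to $\ell_t$, with independent uniform phases $\theta_t$. As in Theorem 1, this forces $\mathbb E\,\mathcal R^+_m\ge T/(2m^2)\ge T/18$ for these $m$. For $m\ge4$, the argument above still applies to the original coordinates, with the phases counted as part of the learner's randomness. So (9) holds for all $m$.

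Finally, multiply (9) by $\lambda_j$ and use $\lambda_j/\mu_j\le2$ to get
$$\lambda_j\,\mathbb E\,\mathcal R_m^++\mathbb E\,\mathcal R^-_m\ge2^{-16}\lambda_jT.$$
With $C_1=C_0+2$, replace each loss by $(\Delta/C_1)\,\ell_t(\sqrt{\beta/\Delta}\,\boldsymbol w)$. The new losses satisfy Assumption 1 and are $\sqrt{\beta\Delta}$-Lipschitz. Squared gradients are multiplied by $\beta\Delta/C_1^2$, so the theorem holds with $c=2^{-16}/C_1^2$. ∎

## 5. Example

We apply the construction to the algorithm of [3]. The result shows that randomizing among long windows, which suffices for Algorithm 1, does not help it.

**Corollary 3.** *Fix $\eta,b_1>0$. For all large $T$ there is a random sequence of losses that are bounded, Lipschitz and smooth on $\mathbb R^d$, with constants independent of $T$, such that iteration (1), started at $\boldsymbol 0$, has*
$$\mathcal R_m^-=O\big((T/m)^2+\log^2T\big)\quad\text{and}\quad\mathbb E\,\mathcal R_m^+\ge2^{-16}T\qquad\text{for all }m\in[\sqrt T\log T,\,T].$$

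*Proof.* Take the losses (8) with $\lambda_j=\mu_j=1/J$. If $\|\boldsymbol w\|\ge2$, then $\nabla F^-_{t,m}(\boldsymbol w)$ is a positive multiple of $h'(\|\boldsymbol w\|)\boldsymbol w/\|\boldsymbol w\|-\bar{\boldsymbol k}$ for some $\|\bar{\boldsymbol k}\|\le1/2$. Its angle with $\boldsymbol w$ is at most $30^\circ$. A step of (1) has length $a\le\eta$, and from such a point it changes $\|\boldsymbol w\|^2$ by at most $a^2-\sqrt3\,a\|\boldsymbol w\|$. This is nonpositive when $\|\boldsymbol w\|\ge\eta$. Hence all iterates lie in the ball of radius $R=2+2\eta$.

Multiply every loss by $\chi(\|\boldsymbol w\|/R)$. This changes neither the iterates nor the regrets. The new losses are bounded, Lipschitz and smooth, with constants depending only on $\eta$. They have compact support, so their Hessians are Lipschitz with some finite constant.

Since $\hat f_t=0$, the run does not depend on $\alpha$, and we may apply (2) with $\alpha=0$. This gives the backward bound. In the stated range of $m$ it implies $J\mathcal R^-_m=O(T/\log T)$, and (9) then gives the forward bound. ∎

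On the same sequence, with $m$ a uniformly random power of two in the same range, Algorithm 1 has forward regret $O(T/\log T)$.

## 6. Conclusion

The local regret guarantee for non-convex online meta-learning extends to future tasks without any assumption relating the tasks to one another. The window length must be random, and the optimal regret is then $\Theta(T/\log T)$ in every dimension. In high dimension, a learner that improves on this rate for past tasks by a sufficiently large constant factor suffers linear regret on future tasks.

The rate in Corollary 1 is tight under the original assumptions of [3]. Theorem 3 uses a larger class: its losses are bounded on every ball but not on all of $\mathbb R^d$, and their Hessian-Lipschitz constant depends on $T$. Corollary 3 removes the first difference only for the algorithm of [3]. We leave open the trade-off for general learners under global boundedness, under a fixed Hessian-Lipschitz constant, or in low dimension.

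## A. Appendix

### A.1 Proof of Lemma 1

Let $\boldsymbol x=\nabla F_{I'}(\boldsymbol v_I)$, $\boldsymbol y=\nabla F_{I''}(\boldsymbol v_I)$ and $\boldsymbol G=\boldsymbol G_{I'}$. The losses are fixed in advance, so $\boldsymbol x$ and $\boldsymbol y$ are determined by the history before $I$. By (5), $\mathbb E_I\boldsymbol G=\boldsymbol x$.

Since $F_I=(F_{I'}+F_{I''})/2$ and $F_{I''}$ is $\beta$-smooth,
$$\frac{\phi_{I'}+\phi_{I''}}2\le\phi_I-\frac\gamma2\langle\boldsymbol y,\boldsymbol G\rangle+\frac{\beta\gamma^2}4\|\boldsymbol G\|^2.$$
Taking expectations and rearranging,
$$\frac12\langle\boldsymbol x,\boldsymbol y\rangle\le\mathbb E_I\Big[\frac1\gamma\Big(\phi_I-\frac{\phi_{I'}+\phi_{I''}}2\Big)+\frac{\beta\gamma}4\|\boldsymbol G\|^2\Big].$$
Smoothness also gives $\|\boldsymbol y\|\le\sqrt{s_{I''}}+\beta\gamma\|\boldsymbol G\|$, and therefore
$$\|\boldsymbol y\|^2\le\tfrac32s_{I''}+3\beta^2\gamma^2\|\boldsymbol G\|^2.$$
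The lemma follows by substituting both bounds into
$$s_I=\Big\|\frac{\boldsymbol x+\boldsymbol y}2\Big\|^2=\frac12\langle\boldsymbol x,\boldsymbol y\rangle+\frac14s_{I'}+\frac14\|\boldsymbol y\|^2.\qquad∎$$

### A.2 Proof of Lemma 2

For a finitely supported random sequence $X:\mathbb Z\to\mathbb R^d$, let $\|X\|_*^2=N^{-1}\mathbb E\sum_t\|X(t)\|^2$. This is a Hilbert norm, and it is invariant under shifts.

Let $W_i(t)=\boldsymbol v_I$ for $t\in I\in\mathcal D_i$, and let $W_i(t)=\boldsymbol 0$ outside $[N]$. Then $W_n=0$ and $\boldsymbol w_t^m=W_j(t)$. For each $I\in\mathcal D_{i+1}$, the difference $D_i=W_i-W_{i+1}$ vanishes on $I'$ and equals $-\gamma_I\boldsymbol G_{I'}$ on $I''$. By (5),
$$\beta\|D_i\|_*\le\rho e_i/4.\tag{10}$$

Put $X(s)=\nabla\ell_s(W_j(s))$, and define the window average $(AX)(t)=m^{-1}\sum_{r=0}^{m-1}X(t\pm r)$. The operator $A$ is a contraction. Smoothness and the triangle inequality give
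$$\big(\mathbb E\,\mathcal R^\pm_m/N\big)^{1/2}\le\|AX\|_*+\beta\max_{|r|<m}\|W_j(\cdot+r)-W_j\|_*.\tag{11}$$

We first bound the second term. The sequence $D_i$ is constant on level-$i$ blocks. Call its successive values $\boldsymbol d_b$. For $|r|\le2^i$,
$$\sum_t\|D_i(t+r)-D_i(t)\|^2=|r|\sum_b\|\boldsymbol d_{b+1}-\boldsymbol d_b\|^2\le\frac{4|r|}{2^i}\sum_t\|D_i(t)\|^2.$$
For $|r|>2^i$, the same final bound follows from the triangle inequality. Since $W_j=\sum_{i=j}^{n-1}D_i$ and $|r|<2^{j+1}$, (10) gives
$$\beta\|W_j(\cdot+r)-W_j\|_*\le\rho\sum_{i=j}^{n-1}2^{(j-i)/2}e_i.\tag{12}$$

We next bound $\|AX\|_*$. Let $\Pi_i$ be the orthogonal projection that averages over each level-$i$ block. Decompose
$$X=\Pi_jX+\sum_{i=0}^{j-1}Y_i,\qquad Y_i=(\Pi_i-\Pi_{i+1})X.$$
For $i\le j$ and $t\in I\in\mathcal D_i$, we have $(\Pi_iX)(t)=\nabla F_I(W_j(t))$. Hence $\|\Pi_jX\|_*\le e_j$, and for $i<j$,
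$$\|Y_i\|_*\le\|\Pi_iX\|_*\le e_i+\beta\|W_i-W_j\|_*\le\frac{5\rho}4\sum_{k=i}^{j-1}e_k.$$

The sequence $Y_i$ sums to zero on each level-$(i+1)$ block. Its partial sum $Z_i(t)=\sum_{s\le t}Y_i(s)$ therefore involves only the block containing $t$, and Cauchy–Schwarz gives $\|Z_i\|_*\le2^{i+1}\|Y_i\|_*$. As $mAY_i$ is a difference of two shifts of $Z_i$, we have $\|AY_i\|_*\le2^{i+2-j}\|Y_i\|_*$. Thus
$$\|AX\|_*\le e_j+5\rho\sum_{i=0}^{j-1}2^{i-j}\sum_{k=i}^{j-1}e_k\le e_j+10\rho\sum_{k=0}^{j-1}2^{k-j}e_k.$$
Substituting this and (12) into (11) proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $K=8/\tau^2=2^{18}J$. By (6) and $p\ge KT$, the Gram matrix of any set of at most $K$ vectors $\boldsymbol u_P$ has row sums at most $2$. Its operator norm is therefore at most $2$.

**(a)** The polynomials $P_{j,t}$ are distinct for different $j$, because $P_{j,t}(0)=j$. Hence $\|\boldsymbol k_t\|^2\le2\sum_j\mu_j/16\le1/8$.

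**(b)** The function $\Gamma_t$ and its derivatives vanish for $\|\boldsymbol w\|\ge2$, so let $\|\boldsymbol w\|\le2$. Call $P$ *active* if $\langle\boldsymbol u_P,\boldsymbol w\rangle>\tau$. If $K$ polynomials were active, summing over them would give
$$8=K\tau^2<\sum_P\langle\boldsymbol u_P,\boldsymbol w\rangle^2\le2\|\boldsymbol w\|^2\le8,$$
which is impossible. So the Gram bound applies to the whole active set, and $\sum_{P\text{ active}}\langle\boldsymbol u_P,\boldsymbol w\rangle^2\le8$.

Write $\Gamma_t(\boldsymbol w)=8\chi(\|\boldsymbol w\|)\Psi_t(\boldsymbol w)$, and put
$$q_t=\sum_{P\text{ active},\ P(t)=\zeta_t}\langle\boldsymbol u_P,\boldsymbol w\rangle^2\le8.$$
Only active polynomials contribute to $\Psi_t$ and its derivatives at $\boldsymbol w$. By (7), $0\le\psi''\le1$ and the Gram bound,
$$0\le\Psi_t(\boldsymbol w)\le q_t/2,\qquad\|\nabla\Psi_t(\boldsymbol w)\|^2\le2q_t,\qquad\|\nabla^2\Psi_t(\boldsymbol w)\|\le2.\tag{13}$$

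The Hessian of a radial function $g(\|\boldsymbol w\|)$ has eigenvalues $g''(\|\boldsymbol w\|)$ and $g'(\|\boldsymbol w\|)/\|\boldsymbol w\|$. So the gradients and Hessians of $h(\|\boldsymbol w\|)$ and $\chi(\|\boldsymbol w\|)$ are bounded by absolute constants. Both functions are infinitely differentiable, since near the origin the first is quadratic and the second is constant. The product rule, (13) and part (a) now bound $\nabla\ell_t$ and $\nabla^2\ell_t$ by absolute constants. Finally, $\ell_t(\boldsymbol 0)=0$, and for all $\boldsymbol w$,
$$\ell_t(\boldsymbol w)\ge h(\|\boldsymbol w\|)-\|\boldsymbol w\|/2-32\ge-33.$$

**(c)** Again we may assume $\|\boldsymbol w\|\le2$. By (13), $|\chi'|\le2$ and $q_t\le8$,
$$\|\nabla\Gamma_t(\boldsymbol w)\|\le8\big(\sqrt{2q_t}+q_t\big)\le24\sqrt{2q_t}.$$
The active set depends only on $\boldsymbol w$, and each $P$ satisfies $P(t)=\zeta_t$ with probability $1/p$. Hence $\mathbb E\,q_t\le8/p$, and
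$$\mathbb E\|\nabla\Gamma_t(\boldsymbol w)\|^2\le9216/p\le2^{-13}.\qquad∎$$

### A.4 Proof of Proposition 1

By (3), all loss gradients have norm at most $\bar L=2\sqrt{\beta M}$. Draw a round uniformly from $[N]$, independently of the run, and let $I_n\supset\dots\supset I_0$ be the blocks containing it. Given the run and $I_{j+1}$, the block $I_j$ is either half of $I_{j+1}$ with probability $1/2$.

Let $\kappa=\beta\eta/b_1+3(\beta\eta/b_1)^2$. The last coefficient in Lemma 1 is at most $1/8$ when $b_I\ge4\beta\eta$, and it is always at most $\kappa/4$. Summing as in the proof of Theorem 2, and using $S_0\le\bar L^2$, gives
$$\frac S4\le\bar L^2+\frac{\sigma^2}4+\frac1\eta\,\mathbb E\sum_{j<n}b_{I_{j+1}}\big(\phi_{I_{j+1}}-\phi_{I_j}\big)+\frac\kappa4\,\mathbb E\sum_{j<n}\mathbf 1\{b_{I_{j+1}}<4\beta\eta\}\,\|\boldsymbol G_{I'_{j+1}}\|^2.$$

The values $b_I$ are nondecreasing from $I_n$ to $I_0$, and $|\phi_I|\le M$. Summation by parts therefore bounds the first sum by $2Mb_{I_0}$. By (5), $\mathbb E\,b_{I_0}^2\le b_1^2+S+2\sigma^2$.

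The expectation of the second sum is twice that of its restriction to the indices with $I_j=I''_{j+1}$. The terms of the restricted sum are increments of $b_I^2$ that start below $16\beta^2\eta^2$. Their total is at most $16\beta^2\eta^2+\max_j\|\boldsymbol G_{I'_{j+1}}\|^2$. By (5), this maximum has expectation at most $2\bar L^2+2\sum_j\sigma_j^2\le2\bar L^2+4\sigma^2$. Altogether,
$$\frac S4\le\bar L^2+\frac{\sigma^2}4+\frac{2M}\eta\sqrt{b_1^2+S+2\sigma^2}+\kappa\big(8\beta^2\eta^2+\bar L^2+2\sigma^2\big).$$
This bounds $S$ in terms of $M,\beta,\sigma,\eta,b_1$ alone. Lemma 2 with $\rho=\max\{1,4\beta\eta/b_1\}$ and Young's convolution inequality complete the proof. ∎
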